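# A short proof of the fixed-set reformulation for decentralized decision making in uncertain networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of constrained systems can be controlled through neighbor-to-neighbor communication if each agent announces a set that contains its future states. Darivianakis, Georghiou and Lygeros optimize these sets together with the policies. Their main theorem replaces the resulting problem, whose uncertainty sets depend on the decisions, by an equivalent problem over fixed sets. This note proves that theorem by one invertible change of variables. In the new coordinates the two problems are identical, except that the policies of one of them observe a signal that affects nothing else. The proof covers sets that couple the time stages and scalings that vanish, and it preserves affine policies. A short fixed-point argument proves the companion theorem that the local design is feasible for the true network.

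## 1. Introduction

Power grids, building districts and supply chains consist of subsystems that influence one another but cannot share all of their information. One remedy is to let each subsystem promise that its states will stay in a set, which its neighbors then treat as a disturbance set. Darivianakis, Georghiou and Lygeros [1] make these sets decision variables. The framework is extended in [2], and a related design based on contracts appears in [3].

Uncertainty sets that depend on the decisions typically destroy convexity. A standard response is to write them as affine images of a fixed *primitive set* and to let the policies act on the primitive variable [4, 5]; see [6] for a recent application. One must then show that the optimal value is unchanged. For networks this is [1, Theorem 5]. The solution method of [1] rests on this result, and we regard it as the main theorem of that paper.

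The proof in [1] follows that of Zhang et al. [4, Proposition 2], the closest earlier result. Both start from an affine map that need not be injective and choose a one-sided inverse, namely a lifting operator in [4] and a pseudo-inverse in [1]. Both use a two-part lemma that transfers robust inequalities, and then check the constraints and the epigraph of the cost in each direction. The proof in [1] also unrolls the state recursion in each direction. The result of [4] allows more general matrices, but it requires the primitive set to be a product over time, so it does not contain the theorem of [1]. Our comparison is with these two proofs and does not extend to the appendix of [2].

In this note we keep the coordinates that the affine map discards. The map then becomes a bijection from the primitive set onto the *product* of the announced set and a set of unused signals. A single substitution displays one problem as a family of copies of the other, and both directions can be read off. No one-sided inverse, transfer lemma, epigraph or state recursion is needed. The argument also covers a degenerate case in which the pseudo-inverse of [1] returns an infeasible policy.

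Three ingredients are borrowed. That an irrelevant signal cannot help a decision maker is a classical principle, associated with Blackwell [7]. The boundedness argument for a vanishing scaling is that of [1, Proposition 1]. Our proof of the companion result [1, Theorem 3] uses the induction on time familiar from assume-guarantee reasoning [8] and from fixed points of strictly causal maps [9]. Everything that we use is proved below.

Section 2 sets up the model, and Section 3 relates the local design to the true network. Section 4 contains the main theorem. Section 5 gives two examples on its scope, and Section 6 concludes. All proofs are collected in the Appendix.

**Notation:** Agents are indexed by $\mathcal M=\{1,\dots,M\}$. Trajectories are written in boldface, and $\boldsymbol v^t$ denotes the first $t$ stages of $\boldsymbol v$. A set of agents used as a subscript denotes concatenation for vectors, the Cartesian product for sets and the block-diagonal arrangement for matrices. An empty product is a single point. Convex cones contain the origin, and $a\preceq_{\mathcal K}b$ means $b-a\in\mathcal K$. Worst cases are suprema and optimal values are infima, so attainment is never assumed.

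## 2. Problem formulation

### 2.1. System dynamics, constraints and objective function

Agent $i$ has a set of neighbors $\mathcal N_i\subset\mathcal M$ and a known initial state $x_{i,1}$. Its state obeys

$$
x_{i,t+1}=A_{i,t}x_{i,t}+B_{i,t}x_{\mathcal N_i,t}+D_{i,t}u_{i,t}+E_{i,t}\xi_{i,t},\qquad t=1,\dots,T. \tag{1}
$$

We abbreviate (1) as $\boldsymbol x_i=f_i(\boldsymbol x_{\mathcal N_i},\boldsymbol u_i,\boldsymbol\xi_i)$, where $\boldsymbol x_i\in\mathbb R^{N_{x,i}}$ collects all $T+1$ stages. The disturbance $\boldsymbol\xi_i$ ranges over a nonempty set $\Xi_i$. The agent must keep $(\boldsymbol x_i,\boldsymbol u_i)$ in a set $\mathcal O_i$, and it pays $J_i(\boldsymbol x_i,\boldsymbol u_i)\ge 0$.

In [1] the sets $\Xi_i$ and $\mathcal O_i$ are polyhedral, $J_i$ is a sum of norms, and the system matrices have full column rank. None of these properties is needed here.

### 2.2. Designing policies with centralized and partially nested information exchange

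Let $\overline{\mathcal N}_i$ consist of agent $i$ and its precedents, that is, its neighbors, their neighbors, and so on. Thus $\overline{\mathcal N}_j\subseteq\overline{\mathcal N}_i$ whenever $j\in\mathcal N_i$. The partially nested design problem is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i\in\mathcal M}\ \sup_{\boldsymbol\xi_{\mathcal M}\in\Xi_{\mathcal M}}J_i(\boldsymbol x_i,\boldsymbol u_i)\\
\text{subject to}\quad&u_{i,t}=\Phi_{i,t}(\boldsymbol\xi^{t-1}_{\overline{\mathcal N}_i}),\quad \boldsymbol x_i=f_i(\boldsymbol x_{\mathcal N_i},\boldsymbol u_i,\boldsymbol\xi_i),\quad(\boldsymbol x_i,\boldsymbol u_i)\in\mathcal O_i\\
&\text{for all } i,\ t \text{ and } \boldsymbol\xi_{\mathcal M}\in\Xi_{\mathcal M},
\end{aligned}\tag{PN}
$$

with the functions $\Phi_{i,t}$ as variables. The trajectory of agent $i$ depends only on $\boldsymbol\xi_{\overline{\mathcal N}_i}$, so one may equally quantify over $\Xi_{\overline{\mathcal N}_i}$, as [1] does. The centralized Problem (C) is obtained by allowing $\Phi_{i,t}$ to depend on all of $\boldsymbol\xi_{\mathcal M}^{t-1}$.

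## 3. Designing policies with local information exchange

In the local design, agent $j$ announces a nonempty compact *state forecast set* $\mathcal X_j\subset\mathbb R^{N_{x,j}}$. Agent $i$ replaces the states of its neighbors by an uncertain vector $\boldsymbol\zeta_{\mathcal N_i}\in\mathcal X_{\mathcal N_i}$, and it must meet the requirements

$$
\boldsymbol x_i=f_i(\boldsymbol\zeta_{\mathcal N_i},\boldsymbol u_i,\boldsymbol\xi_i),\qquad(\boldsymbol x_i,\boldsymbol u_i)\in\mathcal O_i,\qquad\boldsymbol x_i\in\mathcal X_i. \tag{2}
$$

Optimizing over the functions $\Psi_{i,t}$ and the sets $\mathcal X_i$ gives

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i\in\mathcal M}\ \sup_{\boldsymbol\xi_i\in\Xi_i,\ \boldsymbol\zeta_{\mathcal N_i}\in\mathcal X_{\mathcal N_i}}J_i(\boldsymbol x_i,\boldsymbol u_i)\\
\text{subject to}\quad&u_{i,t}=\Psi_{i,t}(\boldsymbol\xi_i^{t-1},\boldsymbol\zeta^t_{\mathcal N_i})\ \text{ and (2)}\\
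&\text{for all } i,\ t,\ \boldsymbol\xi_i\in\Xi_i\text{ and }\boldsymbol\zeta_{\mathcal N_i}\in\mathcal X_{\mathcal N_i}.
\end{aligned}\tag{L}
$$

The next statement combines Theorem 3 and Corollary 1 of [1].

**Theorem 1.** *Problem (L) is conservative for Problems (PN) and (C) in the following sense: for any feasible solution of (L), the inputs $u_{i,t}=\Psi_{i,t}(\boldsymbol\xi_i^{t-1},\boldsymbol x^t_{\mathcal N_i})$ define a feasible solution of (PN) and of (C) whose objective value is no larger. In particular, neither problem has a larger optimal value than (L).*

The point to prove is that the true states lie in the forecast sets, an inclusion that [1] uses without deriving it. It needs an argument because, on a cycle, the promise of each agent is conditional on the promise of the previous one.

## 4. Solution method

We now recall the forecast sets used in [1]. Let $P_{i,1},\dots,P_{i,K_i}$ be orthogonal projections on $\mathbb R^{N_{x,i}}$ that sum to the identity. Given matrices $G_{i,k}$, vectors $g_{i,k}$ and convex cones $\mathcal K_{i,k}$, the primitive set

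$$
\mathcal S_i=\{\boldsymbol s:\ G_{i,k}P_{i,k}\boldsymbol s\preceq_{\mathcal K_{i,k}}g_{i,k},\ k=1,\dots,K_i\}
$$

is assumed to be nonempty and compact. For scalings $y_i\in\mathbb R_+^{K_i}$ and a translation $z_i\in\mathbb R^{N_{x,i}}$, put $Y_i=\sum_ky_{i,k}P_{i,k}$ and

$$
\widehat{\mathcal X}_i(y_i,z_i)=\Big\{z_i+\sum_kP_{i,k}\boldsymbol\nu_k:\ G_{i,k}P_{i,k}\boldsymbol\nu_k\preceq_{\mathcal K_{i,k}}y_{i,k}\,g_{i,k},\ k=1,\dots,K_i\Big\}.
$$

As in [1], the scaling acts stage by stage, $Y_i=\operatorname{diag}(Y_{i,1},\dots,Y_{i,T+1})$. Equivalently, each $P_{i,k}$ is block diagonal in time. This convention enters [1] through the maps $L_{i,t}(s_{i,t})=Y_{i,t}s_{i,t}+z_{i,t}$ that precede its Theorem 5, and Section 5.2 shows that the theorem is false without it. One projection may still involve several stages, so $\mathcal S_i$ need not be a product over time.

Let Problem $(\mathrm L_\zeta)$ be Problem (L) restricted to $\mathcal X_i=\widehat{\mathcal X}_i(y_i,z_i)$, with variables $(\Psi,y,z)$. Its counterpart over fixed uncertainty sets is

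$$
\begin{aligned}
\text{minimize}\quad&\sum_{i\in\mathcal M}\ \sup_{\boldsymbol\xi_i\in\Xi_i,\ \boldsymbol s_{\mathcal N_i}\in\mathcal S_{\mathcal N_i}}J_i(\boldsymbol x_i,\boldsymbol u_i)\\
\text{subject to}\quad&u_{i,t}=\Gamma_{i,t}(\boldsymbol\xi_i^{t-1},\boldsymbol s^t_{\mathcal N_i}),\quad\boldsymbol\zeta_{\mathcal N_i}=Y_{\mathcal N_i}\boldsymbol s_{\mathcal N_i}+z_{\mathcal N_i}\ \text{ and (2)}\\
&\text{for all } i,\ t,\ \boldsymbol\xi_i\in\Xi_i\text{ and }\boldsymbol s_{\mathcal N_i}\in\mathcal S_{\mathcal N_i},
\end{aligned}\tag{$\mathrm L_s$}
$$

with variables $(\Gamma,y,z)$ and again $\mathcal X_i=\widehat{\mathcal X}_i(y_i,z_i)$. In [1] these two problems are labeled $(\mathrm L:\mathcal{SC}(\boldsymbol\xi_i,\boldsymbol\zeta_{\mathcal N_i}),\mathcal F_{\mathcal{AT}}(\mathcal S_i))$ and $(\mathrm L:\mathcal{SC}(\boldsymbol\xi_i,\boldsymbol s_{\mathcal N_i}),\mathcal F_{\mathcal{AT}}(\mathcal S_i))$.

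To compare them, we record the part of the primitive variable that $Y_i$ erases. Define

$$
Z_i=\sum_{k:\ y_{i,k}=0}P_{i,k},\qquad\mathcal W_i=Z_i\mathcal S_i\ne\emptyset .
$$

**Proposition 1.** *For all $y_i\ge0$ and $z_i$, the formulas*

$$
(\boldsymbol\zeta,\boldsymbol w)=(Y_i\boldsymbol s+z_i,\ Z_i\boldsymbol s),\qquad\boldsymbol s=(Y_i+Z_i)^{-1}(\boldsymbol\zeta-z_i+\boldsymbol w) \tag{3}
$$

*define mutually inverse bijections between $\mathcal S_i$ and $\widehat{\mathcal X}_i(y_i,z_i)\times\mathcal W_i$. Both act stage by stage.*

Observing $\boldsymbol s$ is therefore the same as observing $\boldsymbol\zeta$ together with a signal $\boldsymbol w$ that varies independently of $\boldsymbol\zeta$ and does not appear in (2). Ignoring this signal gives one direction of [1, Theorem 5], and freezing it gives the other.

**Theorem 2 (main theorem).** *Problems $(\mathrm L_\zeta)$ and $(\mathrm L_s)$ are equivalent in the following sense: their optimal values are equal, and their feasible solutions are mapped to one another as follows.*

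*(i) If $(\Psi,y,z)$ is feasible in $(\mathrm L_\zeta)$, set*

$$
\Gamma_i(\boldsymbol\xi_i,\boldsymbol s_{\mathcal N_i})=\Psi_i(\boldsymbol\xi_i,\ Y_{\mathcal N_i}\boldsymbol s_{\mathcal N_i}+z_{\mathcal N_i}).
$$

*Then $(\Gamma,y,z)$ is feasible in $(\mathrm L_s)$ and has the same objective value.*

*(ii) If $(\Gamma,y,z)$ is feasible in $(\mathrm L_s)$, let each agent $i$ fix any $\boldsymbol w\in\mathcal W_{\mathcal N_i}$ and set*

$$
\Psi_i(\boldsymbol\xi_i,\boldsymbol\zeta_{\mathcal N_i})=\Gamma_i\big(\boldsymbol\xi_i,\ (Y_{\mathcal N_i}+Z_{\mathcal N_i})^{-1}(\boldsymbol\zeta_{\mathcal N_i}-z_{\mathcal N_i}+\boldsymbol w)\big).
$$

*Then $(\Psi,y,z)$ is feasible in $(\mathrm L_\zeta)$. The supremum of its objective value over these choices equals the objective value of $(\Gamma,y,z)$.*

If the worst cases are attained, as the notation of [1] presumes, each agent can take $\boldsymbol w$ from one of its worst-case scenarios. The map in (ii) then preserves the objective value exactly.

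Both maps compose a policy with an affine function. Moreover, Proposition 1 shows that $\widehat{\mathcal X}_i(y_i,z_i)=Y_i\mathcal S_i+z_i$ is nonempty and compact, so Theorem 1 applies to it. These two remarks give the following corollary.

**Corollary 1.** *Theorem 2 remains valid if the policies of both problems are required to be affine, or continuous, or Borel measurable. Furthermore, every feasible solution of $(\mathrm L_s)$ yields feasible solutions of (PN) and (C) whose objective values are no larger.*

## 5. Illustrative examples

Both examples have horizon $T=1$ and two scalar agents, with $\mathcal N_1=\emptyset$, $\mathcal N_2=\{1\}$ and zero initial states. All coefficients in (1) equal one, $\Xi_2=\{0\}$ and $J_i=|u_{i,1}|$. The dynamics in (2) are then

$$
x_{1,2}=u_{1,1}+\xi_{1,1},\qquad x_{2,2}=\zeta_{1,1}+u_{2,1}.
$$

The forecast set of agent 2 affects no other agent, and we take it to be $[-1,1]^2$. We write $\boldsymbol s_1=(a,b)$, so that in $(\mathrm L_s)$ the input $u_{2,1}$ is a function of $a$.

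### 5.1. Example 1: A vanishing scaling

Let $\Xi_1=\{0\}$, $K_1=1$ and $\mathcal S_1=[1,2]^2$, and impose only the constraint $x_{2,2}\ge0$. The choice $u_{1,1}=0$, $y_1=0$, $z_1=0$ and $u_{2,1}=a-1$ is feasible in $(\mathrm L_s)$, with cost $1$.

The rule of [1] evaluates this policy at $Y_1^+(\boldsymbol\zeta_1-z_1)=0$, where $Y_1^+$ is the pseudo-inverse. This point lies outside $\mathcal S_1$, and the resulting input $u_{2,1}=-1$ is infeasible. Theorem 2(ii) instead returns the constant inputs in $[0,1]$. All of them are feasible, and the largest of their costs is $1$.

### 5.2. Example 2: Projections that mix the stages

Let $\Xi_1=[-1,1]$ and impose only $x_{2,2}=0$. Let $P_{1,1}$ and $P_{1,2}$ project onto the directions $(1,1)$ and $(1,-1)$, contrary to the stagewise convention. Take

$$
\mathcal S_1=\{(a,b):|a+b|\le1,\ |a-b|\le3\},\qquad y_1=(\alpha,\beta).
$$

The forecast set $z_1+\{(p,q):|p+q|\le\alpha,\ |p-q|\le3\beta\}$ must contain the segment $\{0\}\times[u_{1,1}-1,u_{1,1}+1]$. This requires $\alpha\ge1$ and $\beta\ge1/3$, and these bounds suffice when $z_1=0$ and $u_{1,1}=0$. Agent 2 must cancel

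$$
\zeta_{1,1}=z_{1,1}+\tfrac{\alpha}{2}(a+b)+\tfrac{\beta}{2}(a-b),
$$

at a worst-case cost of $|z_{1,1}|+(\alpha+3\beta)/2$. Hence $(\mathrm L_\zeta)$ has optimal value $1$. In $(\mathrm L_s)$ the input cannot depend on $b$, which forces $\alpha=\beta$, and the optimal value is $2$.

## 6. Conclusions

The equivalence theorem of [1] follows from the fact that the primitive set is, stage by stage, a copy of the forecast set times a set of irrelevant signals. The proof uses no property of the dynamics, constraints or costs. It does use the block structure of the primitive sets in [1]. For the general projections allowed in [4] the fibers need not form a product, and we make no claim about that setting.

## Appendix A. Proofs of Propositions and Theorems

**Proof of Theorem 1.** Run the network (1) with the stated inputs. Since $\overline{\mathcal N}_j\subseteq\overline{\mathcal N}_i$ for $j\in\mathcal N_i$, induction on $t$ shows that $x_{i,t}$ and $u_{i,t}$ depend only on $\boldsymbol\xi^{t-1}_{\overline{\mathcal N}_i}$. The inputs thus have the form required in (PN), and hence in (C).

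Fix $\boldsymbol\xi_{\mathcal M}\in\Xi_{\mathcal M}$, let $\boldsymbol x$ be the resulting network trajectory, and define

$$
F(\boldsymbol\zeta)=\big[f_i\big(\boldsymbol\zeta_{\mathcal N_i},\Psi_i(\boldsymbol\xi_i,\boldsymbol\zeta_{\mathcal N_i}),\boldsymbol\xi_i\big)\big]_{i\in\mathcal M}.
$$

Then $F(\boldsymbol x)=\boldsymbol x$, and feasibility in (L) gives $F(\mathcal X_{\mathcal M})\subseteq\mathcal X_{\mathcal M}$. Each stage of $F(\boldsymbol\zeta)$ depends only on earlier stages of $\boldsymbol\zeta$. By induction, the $t$-fold iterate $F^t(\boldsymbol\zeta)$ therefore agrees with $\boldsymbol x$ in its first $t$ stages. Starting from any $\boldsymbol\zeta\in\mathcal X_{\mathcal M}$, we obtain $\boldsymbol x=F^{T+1}(\boldsymbol\zeta)\in\mathcal X_{\mathcal M}$.

So $(\boldsymbol\xi_i,\boldsymbol x_{\mathcal N_i})$ is one of the scenarios of agent $i$ in (L). Consequently $(\boldsymbol x_i,\boldsymbol u_i)\in\mathcal O_i$, and $J_i(\boldsymbol x_i,\boldsymbol u_i)$ is at most the $i$-th term of the objective of (L). ∎

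**Proof of Proposition 1.** Drop the index $i$. The space is the orthogonal sum of the ranges $V_k$ of the $P_k$, because for $v\in V_l$ the identity $\|v\|^2=\sum_k\|P_kv\|^2$ forces $P_kv=0$ for $k\ne l$. With $C_k(r)=\{v\in V_k:G_kv\preceq_{\mathcal K_k}rg_k\}$, the definitions read

$$
\mathcal S=\bigoplus_kC_k(1),\qquad\widehat{\mathcal X}-z=\bigoplus_kC_k(y_k),\qquad\mathcal W=\bigoplus_{k:\ y_k=0}C_k(1).
$$

It is thus enough to examine $\boldsymbol s\mapsto(Y\boldsymbol s,Z\boldsymbol s)$ on each $V_k$.

- If $y_k>0$, the map is $v\mapsto(y_kv,0)$. It sends $C_k(1)$ bijectively onto $C_k(y_k)\times\{0\}$, because $\mathcal K_k$ is a cone.
- If $y_k=0$, the map is $v\mapsto(0,v)$. It sends $C_k(1)$ bijectively onto $C_k(0)\times C_k(1)$, because $C_k(0)=\{0\}$. Indeed, translation by an element of $C_k(0)$ maps the nonempty bounded set $C_k(1)$ into itself, so that element is zero.

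Finally, $\boldsymbol\zeta-z+\boldsymbol w=(Y+Z)\boldsymbol s$, and $Y+Z$ acts on each $V_k$ as a positive scalar. This gives the inverse formula. The matrices $Y$, $Z$ and $(Y+Z)^{-1}$ are linear combinations of the $P_k$, so they act stage by stage. ∎

**Proof of Theorem 2.** Fix $(y,z)$, so that both problems separate over the agents. Fix an agent $i$, omit the subscript $\mathcal N_i$, and substitute (3) for each neighbor in $(\mathrm L_s)$. By Proposition 1, the condition $\boldsymbol s\in\mathcal S$ becomes $(\boldsymbol\zeta,\boldsymbol w)\in\widehat{\mathcal X}\times\mathcal W$, and the functions $\Gamma_{i,t}$ of $(\boldsymbol\xi_i^{t-1},\boldsymbol s^t)$ become exactly the functions $\Lambda_t$ of $(\boldsymbol\xi_i^{t-1},\boldsymbol\zeta^t,\boldsymbol w^t)$. The problem of agent $i$ now reads

$$
\begin{aligned}
\text{minimize}\quad&\sup_{\boldsymbol w\in\mathcal W}\ \ \sup_{\boldsymbol\xi_i\in\Xi_i,\ \boldsymbol\zeta\in\widehat{\mathcal X}}J_i(\boldsymbol x_i,\boldsymbol u_i)\\
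\text{subject to}\quad&u_{i,t}=\Lambda_t(\boldsymbol\xi_i^{t-1},\boldsymbol\zeta^t,\boldsymbol w^t)\ \text{ and (2)}\\
&\text{for all } t,\ \boldsymbol\xi_i\in\Xi_i,\ \boldsymbol\zeta\in\widehat{\mathcal X}\text{ and }\boldsymbol w\in\mathcal W.
\end{aligned}
$$

For each fixed $\boldsymbol w$, these are the cost and the constraints of agent $i$ in $(\mathrm L_\zeta)$ under the policy $\Lambda(\cdot,\cdot,\boldsymbol w)$. Hence $\Lambda$ is feasible if and only if all of these policies are feasible in $(\mathrm L_\zeta)$, and its cost is the supremum of their costs.

Summing over the agents gives (ii), and taking $\Lambda(\cdot,\cdot,\boldsymbol w)=\Psi_i$ for every $\boldsymbol w$ gives (i). Since $\mathcal W\neq\emptyset$, every feasible solution of either problem yields a feasible solution of the other at no greater cost. The optimal values are therefore equal. ∎

## References

[1] G. Darivianakis, A. Georghiou and J. Lygeros. Decentralized decision making for networks of uncertain systems. arXiv:1803.07660, 2018.

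[2] G. Darivianakis, A. Georghiou, S. Shafiee and J. Lygeros. A robust optimization approach to network control using local information exchange. arXiv:2405.00148, 2024.

[3] W. Lin and E. Bitar. Decentralized control of constrained linear systems via assume-guarantee contracts. arXiv:2004.03262, 2020.

[4] X. Zhang, M. Kamgarpour, A. Georghiou, P. Goulart and J. Lygeros. Robust optimal control with adjustable uncertainty sets. *Automatica*, 75:249–259, 2017. Numbering as in arXiv:1511.04700.

[5] A. Bitlislioğlu, T. T. Gorecki and C. N. Jones. Robust tracking commitment. *IEEE Transactions on Automatic Control*, 62(9), 2017.

[6] G. Van Caelenberg, A. Stratigakos and E. Spyrou. Network-aware reserve procurement via decision-dependent adaptive robust optimization. arXiv:2611.26175, 2026.

[7] D. Blackwell. Memoryless strategies in finite-stage dynamic programming. *Annals of Mathematical Statistics*, 35(2):863–865, 1964.

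[8] M. Abadi and L. Lamport. Conjoining specifications. *ACM Transactions on Programming Languages and Systems*, 17(3), 1995.

[9] E. Matsikoudis and E. A. Lee. The fixed-point theory of strictly causal functions. *Theoretical Computer Science*, 574:39–77, 2015.
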